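\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{What a Risk Bound Implies for U-learning: Asymptotic Normality, Undercoverage and Adaptive Intervals at Almost Every Regression Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference from subsampled ensembles of neural networks rests on two unverified assumptions: that the H\'ajek projection is nondegenerate, and that the bias is negligible. We show that a risk bound alone decides both, for an arbitrary learner close enough to the minimax rate, at almost every regression function and most test points. If the $L^2$ error at sample size $r$ is of smaller order than the sup-norm rate $(\log r/r)^{\beta/(2\beta+t)}$, then the ensemble, studentized by the infinitesimal jackknife, is asymptotically normal about its mean. This holds for most exponents in $r=n^\gamma$, and for all of them under a fourth-moment bound. The threshold is sharp, and the theorem covers unmodified least squares over deep ReLU networks. The bias, however, is not negligible: for every near-minimax learner, the coverage of the usual interval tends to zero. The same bias bound yields a different subject-specific interval, whose conditional coverage tends to one and whose length adapts to unknown smoothness and compositional structure.
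\end{abstract}

\section{Introduction}

An estimate of a subject-specific mean, such as a methylation age or a readmission risk, needs a margin of error. Fei and Li \cite{FL} proposed \emph{U-learning} for this purpose: train a learner on many subsamples of size $r$ out of $n$, average the predictions, and form a normal interval from the infinitesimal jackknife. The attraction is that little need be known about the learner, except that it predicts well. We ask whether predicting well is in fact enough.

Subsampled ensembles \cite{BY} are U-statistics of growing order, and their limit theory is well developed \cite{MH,WA,PCM}. It needs two inputs. One is a lower bound on the covariance $\xi_{1,r}$ of two fits that share one observation. The other is an upper bound on the bias. For honest forests, Wager and Athey \cite{WA} derive both from the geometry of the trees. For neural networks they have been assumed. The condition $\liminf\xi_{1,r}>0$ in \cite{FL} cannot hold for uniformly bounded networks, since $r\xi_{1,r}$ is at most the variance of one fit. Meng and Li \cite{ML} and Ghosal, Meng and Li \cite{GML} replace it by a polynomial lower bound. They also enlarge the network and assume that its pointwise bias inherits the approximation rate.

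A separate literature uses information inequalities to show that bias and variance cannot both be small \cite{Low95,DS}. Those bounds involve the worst-case bias over a class and the total variance. They do not determine $\xi_{1,r}$ or the bias at a fixed truth. Averaging isotonic estimators is known to trade pointwise gains for worst-case losses \cite{BDS}. Confidence intervals cannot adapt to smoothness uniformly \cite{Low97}, but specific constructions do so outside a negligible set of functions \cite{GN,HN,Bull}. Credible sets built from particular network models are studied in \cite{FS,ADC}.

We take the viewpoint of the almost-everywhere convolution theorem \cite[Chapter 8]{vdV}: the estimator is arbitrary, and a null set of truths is discarded. A learner with small risk must follow coarse local changes of the truth, which forces $\xi_{1,r}$ to be large somewhere. Its mean is analytic in the truth, which turns ``somewhere'' into ``at most truths''. It cannot follow fine local changes, which forces a bias.

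This leads to three results:
i) every learner that beats the sup-norm minimax rate becomes Gaussian under subsampling, with a valid jackknife, and no stability, honesty or nondegeneracy assumption on the learner is needed;
ii) for every near-minimax learner the interval is centred at the wrong place and its coverage tends to zero, so the conclusion of \cite[Corollary 2]{FL} fails under the network and optimization conditions stated there;
iii) comparing the ensemble with one full-sample fit gives valid adaptive intervals.
The thresholds in i) and ii) are sharp. For learners that lose more logarithms than i) allows, we find the average order of $\xi_{1,r}$ and show that a random offset restores normality at every truth.

Section 2 gives the model and the procedures, and Section 3 the theory. Section 4 establishes sharpness by three examples, and Section 5 concludes. The proofs are in the Appendix.

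\section{U-learning with an Arbitrary Learner}

Let $Z_i=(y_i,x_i)$, $i\le n$, be i.i.d.\ with $x_i\sim\mu$. Given $x_i$, let $y_i$ have density
\[
\exp\{yf_0(x_i)-A(f_0(x_i))\}
\]
with respect to a fixed measure, where $A$ is finite on $\mathbb R$. This includes regression with standard normal errors, logistic regression and Poisson regression. We write $\E_f$ for expectation when the truth is $f$, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

A \emph{learner} is a sequence of measurable maps $\wt f_r(x;Z_1,\dots,Z_r,\omega)$, each bounded by a constant that may depend on $r$. The independent variable $\omega$ carries the randomness of training. We let it include a uniform shuffle of the sample, so the learner is symmetric. Put
\[
\theta_f(x)=\E_f\wt f_r(x),\qquad e_f(x)^2=\E_f\{\wt f_r(x)-f(x)\}^2,\qquad R(\wt f_r,f)=\int e_f^2\,d\mu .
\]
At a test point $x_*$ and under $f_0$, let $g(Z_1)=\E[\wt f_r(x_*)\mid Z_1]-\theta_{f_0}(x_*)$ and $\xi_{1,r}(x_*)=\E g(Z_1)^2$. By orthogonality, $r\xi_{1,r}\le e_{f_0}^2$. U-learning proceeds as follows.
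\begin{enumerate}
\item Draw $B$ independent uniform subsets of size $r$. Let $J_{bi}$ indicate that subset $b$ contains $i$, and let $\bar J_i$ be its average over $b$.
\item Train on subset $b$ alone, with a fresh $\omega$, to obtain the prediction $\wt y_*^b$ at $x_*$.
\item Compute
\[
\wh y_*^B=\frac1B\sum_b\wt y_*^b,\qquad
\wh\sigma_*^2=\frac{n(n-1)}{(n-r)^2}\sum_{i=1}^n\Big\{\frac1B\sum_b(J_{bi}-\bar J_i)(\wt y_*^b-\wh y_*^B)\Big\}^2 .
\]
\item Report $I_{\rm U}(x_*)=[\wh y_*^B\pm z_{1-\alpha/2}\wh\sigma_*]$.
\end{enumerate}
We allow $B=\infty$, the complete ensemble, and write $N=n/r$.

\subsection{Typical regression functions}

Fix $\beta>0$ and an integer $t\ge1$. Let $\psi\in C^\infty(\mathbb R^t)$ satisfy $0<\psi\le1$ on $(0,1)^t$ and $\psi=0$ elsewhere. Let $u$ map the covariates into $[0,1]^t$. Consider
\begin{equation}\label{typ}
f_0(x)=G\big(x,W(u(x))\big),\qquad
W=\sum_{j\ge0}\ \sum_{k\in\{0,\dots,2^j-1\}^t}a_j\,\zeta_{jk}\,\psi(2^j\cdot-k),\qquad a_j=a_02^{-j\beta},
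\end{equation}
with $\zeta_{jk}\in[-1,1]$. \emph{Almost every $f_0$} means almost surely when the $\zeta_{jk}$ are independent and uniform. Such series are used to measure exceptional sets in \cite{HN}; see also the notion of prevalence \cite{HSY}. The truth is drawn once and then held fixed as the sample grows. The null set may depend on the learner.

For noninteger $\beta$, the function $W$ has $\beta$-H\"older norm $O(a_0)$, and $a_0>0$ may be arbitrarily small. With $u(x)=x$ and $G(x,w)=f(x)+w$, formula (\ref{typ}) is a small perturbation of any given H\"older function $f$. With other choices of $u$ and $G$, it perturbs one hidden component of a composition. Put
\[
\kappa=t/\beta,\qquad \phi_n=n^{-2/(2+\kappa)}=n^{-2\beta/(2\beta+t)} .
\]

\subsection{Two modifications}\label{mods}

The \emph{two-scale interval} uses the ensemble as a yardstick for the error of the full-sample fit:
\[
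I_2(x_*)=\big[\,\wt f_n(x_*)\pm|\wt f_n(x_*)-\wh y_*^B|\,\big].
\]
As in Lepski's method \cite{Lep}, two resolutions are compared. Here the sample size is the only parameter varied.

The \emph{offset learner} is defined for normal errors, an amplitude $a$ and an integer $D$. Take $\psi$ univariate, write $x^{(1)}$ for the first coordinate of $x$, and let
\[
o_\zeta(x)=a\sum_{k=0}^{D-1}\zeta_k\psi(Dx^{(1)}-k).
\]
For each fit, draw the $\zeta_k$ independently from the density $\cos^2(\pi s/2)$ on $[-1,1]$. Train on the responses $y_i+o_\zeta(x_i)$, and subtract $o_\zeta$ from the result. This is a version of the randomized prior functions of \cite{OAC}.

\section{Theoretical Properties}

We use the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item When $x\sim\mu$, the variable $u(x)$ has a Lebesgue density.
\item For $|w|\le\sum_ja_j$, both $G$ and $G'=\partial G/\partial w$ are bounded, and $G'$ is $\eta$-H\"older in $w$, uniformly in $x$, for some $\eta\in(0,1]$. Almost surely, $G'(x,W(u(x)))\ne0$ for $\mu$-almost every $x$.
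\item $R(\wt f_r,f)\le\eps_r^2$ for every $f$ of the form (\ref{typ}). We put $\Lambda_r=r\eps_r^{2+\kappa}$, and enlarge $\eps_r$ if necessary so that $\Lambda_r\ge1$.
\end{enumerate}
Conditions (C1) and (C2) say that the perturbed component matters. Only (C3) concerns the learner. The minimax rate corresponds to $\Lambda_r=O(1)$, and the sup-norm minimax rate to $\Lambda_r\asymp\log r$. We call the learner \emph{near-minimax} if $\Lambda_r=r^{o(1)}$.

All limits are as $r\to\infty$. Probabilities are over the data and the training randomness, with $f_0$ and $x_*$ fixed. The integrals over $x_*$ below therefore say that the conclusion holds conditionally on the test point, outside a set of test points whose measure tends to zero.

\subsection{Asymptotic normality}

With the convention that the ratio is zero when $\wh\sigma_*=0$, let
\[
d_{n,r}(x_*)=\sup_{z}\Big|\Pr\Big(\frac{\wh y_*^B-\theta_{f_0}(x_*)}{\wh\sigma_*}\le z\Big)-\Phi(z)\Big| .
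\]

\begin{theorem}\label{normal}
Assume (C1)--(C3) and $\Lambda_r=o(\log r)$. The following hold for almost every $f_0$.
\begin{itemize}
\item[i)] Let $n=\lceil r^{1/\gamma}\rceil$ and $B=B_n\ge n^{1+c}$ for some $c>0$. Then
\begin{equation}\label{clt}
\int_0^1\!\!\int d_{n,r}(x_*)\,\mu(dx_*)\,d\gamma\to0 .
\end{equation}
\item[ii)] Suppose also that $\int\{\E_{f_0}|\wt f_r(x)-f_0(x)|^4\}^{1/2}\mu(dx)=O(\eps_r^2)$. Then $\int d_{n,r}\,d\mu\to0$ along every sequence $(n,B)$ with $\Lambda_r^{-1}\log\min(n/r,B/n)\to\infty$. Moreover, $n\wh\sigma_*^2/\{r^2\xi_{1,r}(x_*)\}\to1$ in probability when $x_*\sim\mu$.
\end{itemize}
\end{theorem}

\noindent\emph{Remark:} Part i) uses nothing about the learner but its $L^2$ risk. The average over $\gamma$ absorbs rare large errors, which an $L^2$ bound does not exclude. For a minimax learner, part ii) needs only $r/n\to0$ and $n/B\to0$.

The moment condition can always be arranged. Split the subsample into thirds and take the pointwise median of three fits. At least two of their errors are as large in absolute value as the error of the median. Its fourth moment is therefore at most $3e_f(x)^4$, with $e_f$ computed at sample size $\lfloor r/3\rfloor$.

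\medskip
Example 1 shows that the theorem is false at $\Lambda_r\asymp\log r$. Beyond that threshold, the H\'ajek projection still dominates on average over test points.

\begin{theorem}\label{linear}
Assume (C1)--(C3) and $\Lambda_r=r^{o(1)}$. For almost every $f_0$ there is $c>0$ such that, for all large $r$,
\[
c\,\eps_r^2/\Lambda_r\le r\int\xi_{1,r}\,d\mu\le\eps_r^2 .
\]
If also $\Lambda_r=o(n/r)$ and $B\ge n$, then
\[
\int\E\Big\{\wh y_*^B-\theta_{f_0}(x_*)-\frac rn\sum_{i=1}^ng(Z_i)\Big\}^2\mu(dx_*)=o\Big(\frac{r^2}n\int\xi_{1,r}\,d\mu\Big).
\]
\end{theorem}

The offset restores pointwise normality and removes the exceptional set of truths.

\begin{theorem}\label{offset}
Let the errors be standard normal, let $x^{(1)}$ have a density on $[0,1]$, and let $f_0$ be any bounded function. Suppose $1\le r\eps_r^{2+\kappa}=r^{o(1)}$ for some $\kappa>0$, and take $a=\eps_r\log r$ and $D=\lfloor a^{-\kappa}\rfloor$. If $R(\wt f_r,f_0+o_\zeta)\le\eps_r^2$ for all $\zeta\in[-1,1]^D$, then (\ref{clt}) holds for the offset learner.
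\end{theorem}

\subsection{Coverage}

These limits are centred at the mean prediction. We next bound its distance from the truth from below.

\begin{lemma}\label{bias}
Under (C1)--(C3), for almost every $f_0$,
\[
\lim_{c\downarrow0}\ \limsup_{r\to\infty}\ \mu\big\{x:|\theta_{f_0}(x)-f_0(x)|\le c\,\eps_r\Lambda_r^{-1/\kappa}\big\}=0 .
\]
\end{lemma}

\begin{theorem}\label{cover}
Under (C1)--(C3), the following hold for almost every $f_0$.
\begin{itemize}
\item[i)] If $\Lambda_r^{2/\kappa}=o(n/r)$ and $B\ge n$, then for every $\alpha\in(0,1)$,
\[
\int\Pr\{f_0(x_*)\in I_{\rm U}(x_*)\}\,\mu(dx_*)\to0 .
\]
\item[ii)] If $\Lambda_n\Lambda_r^{2/\kappa}=o(n/r)$ and $B\ge n/r$, then
\[
\int\Pr\{f_0(x_*)\in I_2(x_*)\}\,\mu(dx_*)\to1,\qquad\int\E|I_2(x_*)|\,\mu(dx_*)\le2(\eps_r+\eps_n).
\]
\end{itemize}
\end{theorem}

\noindent\emph{Remark:} Both rate conditions hold for every near-minimax learner and every $r\asymp n^\gamma$ with $0<\gamma<1$. The condition in i) is equivalent to $r\eps_r^2=o(n\phi_n)$. One may read $r\eps_r^2$ as the effective number of parameters of a subsample fit. For $I_{\rm U}$ to be valid, each subsample fit must then be at least as complex, in order, as the optimal fit to the \emph{whole} sample.

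\subsection{DNN U-learning}

In this subsection $x\in[0,1]^p$ and the errors are standard normal. Nagler \cite{Nag} showed that least squares over a suitably sized class of deep ReLU networks attains the rate $r^{-2\beta/(2\beta+p)}$ on a $\beta$-H\"older ball, with no logarithmic factor. The univariate Lipschitz case is due to \cite{OB}. Such an estimator has $\Lambda_r=O(1)$, and Theorems \ref{normal} and \ref{cover} give the following.

\begin{corollary}
Let $\mu$ have a density, let $\beta$ be noninteger, and let the learner have risk $O(r^{-2\beta/(2\beta+p)})$ uniformly on a $\beta$-H\"older ball. Fix any $f$ in the interior of the ball and a sufficiently small $a_0$. For almost every $f_0=f+W$, the studentized ensemble satisfies (\ref{clt}). For every $r\asymp n^\gamma$ with $0<\gamma<1$ and $B\ge n$, the coverage of $I_{\rm U}$ tends to zero and that of $I_2$ tends to one, in the sense of Theorem \ref{cover}.
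\end{corollary}

Now take the setting of \cite{FL}. Let $\mathcal G$ be the class of compositions $g_q\circ\cdots\circ g_0$ of maps between fixed cubes, in which each component of $g_i$ depends on $t_i$ variables and has $\beta_i$-H\"older norm at most $K$. Assume all $\beta_i>1$, and put $\kappa=\max_it_i/\beta_i$.

\begin{lemma}[Schmidt-Hieber {\cite[Theorem 1]{SH}}]\label{sh}
Let $\wt f_r$ take values in the class of ReLU networks with parameters bounded by one, output bounded by $F\ge\max(K,1)$, widths $\gtrsim r\phi_r$, sparsity $s\asymp r\phi_r\log r$ and depth $L$, where $C_{\mathcal G}\log r\le L\le(\log r)^{O(1)}$. Suppose its expected empirical risk exceeds the minimum by $O(\phi_rL\log^2r)$, uniformly over $\mathcal G$. Then $\sup_{f\in\mathcal G}R(\wt f_r,f)=O(\phi_rL\log^2r)$.
\end{lemma}

Fix a member of $\mathcal G$ and a component in a layer $i$ that attains $\kappa$. Suppose that $\beta_i$ is not an integer, and that the component has norm below $K$ and takes values in the interior of its range. Let $u(x)$ be its rescaled input, and let $G(x,w)$ be the output of the composition when $w$ is added to the component. With $(t,\beta)=(t_i,\beta_i)$ and $a_0$ small, all functions (\ref{typ}) lie in $\mathcal G$, and $G$ has the smoothness required in (C2). The rest of (C1)--(C2) holds, for instance, if $\mu$ has a density and we perturb the link of a single-index model or a summand of an additive model.

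\begin{corollary}
Assume (C1)--(C2) for such a perturbation.
\begin{itemize}
\item[i)] For any learner as in Lemma \ref{sh} and almost every $f_0$, the integral $\int\xi_{1,r}\,d\mu$ equals $\phi_r/r$ up to powers of $\log r$. The coverage of $I_{\rm U}$ tends to zero for every $r\asymp n^\gamma$ with $0<\gamma<1$ and $B\ge n$.
\item[ii)] There is one network learner, depending on $\mathcal G$ only through $p$ and a bound $F\ge\max(K,1)$, with the following property. For $r=\lfloor ne^{-\sqrt{\log n}}\rfloor$, $B\ge n/r$ and almost every $f_0$, the coverage of $I_2$ tends to one and its mean length is at most $\phi_n^{1/2}n^{o(1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
In i), $\Lambda_r$ is at most a power of $\log r$, so Theorems \ref{linear} and \ref{cover} apply. For ii), fit least squares networks of depth $\lceil\log^2r\rceil$, width $r$ and every dyadic sparsity up to $r$ on half of the sample. Choose among them by least squares on the other half. The oracle inequality \cite[Lemma 4]{SH}, applied conditionally to this finite family, bounds the risk by four times that of the best candidate plus $O(\log r/r)$. By Lemma \ref{sh}, $\Lambda_r$ is again at most a power of $\log r$. Now apply Theorem \ref{cover} ii).
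\end{proof}

Theorem \ref{offset} also applies to these networks, at \emph{every} $f_0\in\mathcal G$, when $x^{(1)}$ has a density. Indeed, $o_\zeta$ lies in a fixed univariate H\"older ball of smoothness $1/\kappa$. Compute it in a new first layer, carry it along, and add it in a new last layer. This places $f_0+o_\zeta$ in a composition class with the same rate $\phi_r$. It suffices that the conditions of \cite[Theorem 1]{SH} hold over that class.

\section{Examples}

Three examples show that the rate conditions in Theorems \ref{normal}, \ref{linear} and \ref{cover} i) cannot be weakened. Let $\mu$ be uniform on $[0,1]$ and let the errors be standard normal. Let $f_0$ be any function in a $\beta$-H\"older ball, with $\beta<1$ and $\kappa=1/\beta$. Take $B=\infty$, $N\to\infty$, $1\le\Lambda=r^{o(1)}$ and $\eps=(\Lambda/r)^{1/(2+\kappa)}$.

For $D\le r$ equal bins, and $y_i'$ equal to $y_i$ truncated to $[-r,r]$, put
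\[
\bar f(x)=\frac Dr\sum_{i\le r}y_i'\,\one\{x_i\text{ is in the bin of }x\},\qquad
Q=\frac1r\sum_{i\ne i'}\sigma_i\sigma_{i'},\qquad\sigma_i=\operatorname{sign}(x_i-\tfrac12).
\]
Then $\bar f(x)$ has bias $O(D^{-\beta})$, variance of order $D/r$ and fourth central moment $O(D^2/r^2)$. The kernel $Q$ is degenerate, with $\E Q^4=O(1)$. Each learner below has pointwise fourth-moment error $O(\eps^4)$.

\medskip\noindent\textbf{Example 1 (Normality fails when $\Lambda\ge c\log N$).}
Take $D=\lceil\eps^{-\kappa}\rceil$. Round $\bar f(x)$ to the nearest point of the grid $M\eps(\mathbb Z+rx)$, where $M$ is a large constant, and add $\eps Q$. Since $\E\bar f$ is constant on bins and $D=o(r)$, the set of $x$ at which $\E\bar f(x)$ is within $M\eps/4$ of the grid has measure tending to $1/2$.

At such a point the rounded value equals a constant unless $|\bar f-\E\bar f|\ge M\eps/4$. By Bernstein's inequality this event has probability at most $2e^{-c'M^2\Lambda}\le2N^{-4}$. On it, the rounded value differs from the constant by at most $4|\bar f-\E\bar f|$. Its variance is thus $O(\eps^2N^{-2})$. By Lemma \ref{ens} and the seminorm property in its proof, it contributes $O_p(\eps N^{-3/2})$ to the centred ensemble and to $\wh\sigma_*$.

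With $Z_n=n^{-1/2}\sum_{i\le n}\sigma_i$, the ensemble of $\eps Q$ is $\eps\frac{r-1}{n-1}(Z_n^2-1)$, and its jackknife standard error is $(2+o_p(1))\eps|Z_n|/N$. Hence
\[
\frac{\wh y_*^B-\theta_{f_0}(x_*)}{\wh\sigma_*}\ \xrightarrow{d}\ \frac{Z^2-1}{2|Z|},\qquad Z\sim N(0,1).
\]
A nominal $95\%$ interval covers even the mean prediction with limiting probability only about $0.81$. With $\Lambda=\log r$, a single learner fails for all $\gamma\in[1/2,1)$.

\medskip\noindent\textbf{Example 2 (The projection need not dominate when $N=O(\Lambda)$).}
Take the same $D$ and the learner $\bar f+\eps Q$. The H\'ajek projection has variance of order $D/n\asymp\eps^2/(\Lambda N)$. The remainder has variance $(2+o(1))\eps^2/N^2$, which is not of smaller order.

\medskip\noindent\textbf{Example 3 (Coverage is possible when $N=o(\Lambda^{2/\kappa})$).}
Take the learner $\bar f$ with $D=\lceil r\eps^2\rceil$. The ensemble is a mean of $n$ i.i.d.\ terms, and $\wh\sigma_*$ is its usual standard error. Since $n/D\to\infty$, Lyapunov's condition holds. The standard deviation has order $\eps N^{-1/2}$, while the bias is $O(\eps\Lambda^{-1/\kappa})$. So the coverage of $I_{\rm U}$ tends to $1-\alpha$.

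\section{Conclusions}

At almost every truth, the single number $\Lambda_r$ governs what can be guaranteed for U-learning. For near-minimax learners and $r$ at least a power of $n$, compare it with three functions of $N=n/r$. Below $\log N$ the ensemble is normal at most test points, in the sense of Theorem \ref{normal}. Below $N$ it is linear in mean square. Below $N^{\kappa/2}$ its interval misses the truth. Accuracy thus justifies the normal approximation, and it also rules out the usual centring.

The results have limits. They are asymptotic, and they concern most test points rather than a prescribed one. The two-scale interval is conservative, and it is not uniformly valid, which is unavoidable for adaptive intervals \cite{Low97}. Integer smoothness of the perturbed component and the Lasso are not treated. Our theorems also leave open whether the heavily undersmoothed networks of \cite{ML,GML} satisfy the assumptions made there.

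\appendix
\section{Proofs}

Throughout, $\eps=\eps_r$ and $\Lambda=\Lambda_r$. Constants $C$ depend only on the model. Constants $c_m,C_m$ may also depend on an integer $m$ introduced below. We omit $f$ and $x$ from the notation when they are fixed.

\subsection*{Smoothness of the mean prediction}

Let $\dot\theta_f[\Delta]$ and $\ddot\theta_f[\Delta,\Delta']$ be the first two derivatives of $f\mapsto\theta_f(x)$ in bounded directions. Put $|\Delta|_r=\max(\sqrt r\|\Delta\|,\|\Delta\|_\infty)$.

We also need a truncated version of $r\xi_{1,r}$. If $g=g(Z_1)$ is not almost surely zero, let
\[
V(\tau)=\E\frac{g^2\tau}{\tau+|g|},\qquad\tau>0 .
\]
The function $V$ increases to $\xi_{1,r}$, and $V(\tau)/\tau^2$ decreases strictly from $\infty$ to $0$. For real $n'\ge r$, define $\tau(n')$ by $n'V(\tau)=\tau^2$; it increases with $n'$. Set $v=rV(\tau(r))$, and $v=0$ if $g=0$. Thus $v\le r\xi_{1,r}\le e^2$.

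\begin{lemma}\label{smooth}
Let $f$ range over a uniformly bounded set. There is $c_0>0$ such that $\theta_{f+\Delta}(x)$ extends to complex $\Delta$ with $\|\Delta\|_\infty\le c_0$, holomorphically on finite-dimensional subspaces, and
\begin{equation}\label{a1}
|\theta_{f+\Delta}(x)-f(x)|\le e_f(x)\exp(Cr\|\Delta\|^2).
\end{equation}
For bounded real $\Delta,\Delta'$, with $S=r\|\Delta\|^2$ and with $\xi_{1,r}$ and $v$ computed under $f$,
\begin{align}
|\ddot\theta_f[\Delta,\Delta']|&\le Ce_f|\Delta|_r|\Delta'|_r,\label{a2}\\
|\dot\theta_f[\Delta]|&\le C(r\xi_{1,r}S)^{1/2}\le Ce_fS^{1/2},\label{a3}\\
|\dot\theta_f[\Delta]|&\le C(vS)^{1/2}+Ce_f(\|\Delta\|_\infty^2S)^{1/4}.\label{a4}
\end{align}
\end{lemma}

\begin{proof}
The function $e^A$ is entire and positive on $\mathbb R$, so $A$ is holomorphic near any compact real interval. Let $\lambda_i=\exp\{\Delta y_i-A(f+\Delta)+A(f)\}$, with $f$ and $\Delta$ evaluated at $x_i$. Define $\theta_{f+\Delta}(x)=\E_f[\wt f_r(x)\prod_{i\le r}\lambda_i]$, which agrees with the original definition for real $\Delta$. We have $\E_f\lambda_i=1$ and, by Taylor's formula,
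\[
\E_f(|\lambda_i|^2\mid x_i)=\exp\{A(f+2\operatorname{Re}\Delta)-2\operatorname{Re}A(f+\Delta)+A(f)\}\le1+C|\Delta(x_i)|^2 .
\]
Cauchy--Schwarz gives (\ref{a1}). Cauchy's estimate for $(z,z')\mapsto\theta_{f+z\Delta+z'\Delta'}-f(x)$, on the polydisc of radii $c_0/(2|\Delta|_r)$ and $c_0/(2|\Delta'|_r)$, gives (\ref{a2}).

By symmetry, $\dot\theta_f[\Delta]=r\E[g\rho]$, where $\rho=\Delta(x_1)\{y_1-A'(f(x_1))\}$. Here $r\E\rho^2\le CS$ and $r\E\rho^4\le C\|\Delta\|_\infty^2S$. The first bound gives (\ref{a3}).

For $\tau=\tau(r)$, the definition of $V$ gives $r\E g^2\one\{|g|\le\tau\}\le2v$ and $r\Pr(|g|>\tau)\le2rV(\tau)/\tau^2=2$. Use Cauchy--Schwarz on $\{|g|\le\tau\}$, and H\"older's inequality with exponents $(2,4,4)$ on its complement. This gives (\ref{a4}).
\end{proof}

\subsection*{Expansion of the ensemble}

The next lemma is a standard consequence of the decompositions of Hoeffding \cite{Hoe} and Efron and Stein \cite{ES}; compare \cite{WA}. Write $g_i=g(Z_i)$, and let $\bar g$ be their average.

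\begin{lemma}\label{ens}
Let $N\ge3$ and $\operatorname{Var}\wt f_r(x_*)\le e^2$. With $\sigma_0^2=\frac{r^2}{n(n-1)}\sum_i(g_i-\bar g)^2$,
\[
\E(\wh y_*^B-\theta-r\bar g)^2\le e^2(N^{-2}+B^{-1}),\qquad\E(\wh\sigma_*-\sigma_0)^2\le Ce^2(N^{-2}+r/B).
\]
Also $\E(r\bar g)^2=\E\sigma_0^2=r^2\xi_{1,r}/n\le e^2/N$.
\end{lemma}

\begin{proof}
Let $U$ be the complete ensemble, and $U_{-i}$ the complete ensemble without $Z_i$. Let $V_k$ be the variance of the order-$k$ Hoeffding component of the kernel, averaged over $\omega$, so that $\sum_kV_k\le e^2$. The order-$k$ component of $U$ has variance $V_k\binom rk/\binom nk\le V_kN^{-k}$, and the first one is $r\bar g$. The Monte Carlo error $\wh y_*^B-U$ is centred given the data and has variance at most $e^2/B$. This proves the first bound.

Let $\mathbf j_b=(J_{bi}-r/n)_{i\le n}$, so that $|\mathbf j_b|^2\le r$. The vector of empirical covariances is
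\[
\frac1B\sum_b\mathbf j_b(\wt y_*^b-U)-\Big(\frac1B\sum_b\mathbf j_b\Big)(\wh y_*^B-U).
\]
Its mean squared distance from its value at $B=\infty$ is at most $4re^2/B$. That value has coordinates $(1-r/n)(U-U_{-i})$. So at $B=\infty$ we have $\wh\sigma_*^2=\frac{n-1}n\sum_i(U_{-i}-U)^2$, and $\wh\sigma_*$ is a seminorm in the kernel. On the first-order component it equals $\sigma_0$. On the sum of the higher components, orthogonality shows that its mean square is
\[
\frac{n-1}n\sum_{k\ge2}kV_k\binom rk\Big/\binom{n-1}k\le Ce^2N^{-2}.
\]
The triangle inequality gives the second bound. The last statement is immediate.
\end{proof}

Let $\ell(n')=\tau V'(\tau)/V(\tau)$, evaluated at $\tau=\tau(n')$. Its smallness is a form of the classical slow-variation criterion for attraction to the normal law.

\begin{lemma}\label{lind}
Let $T=\min(N,B/n)$ and $v>0$.
\begin{itemize}
\item[a)] Consider any sequence of learners, truths and test points, with $n=\lceil n'\rceil$, $\ell(n')\to0$ and $e^2/(Tv)\to0$. Then $d_{n,r}\to0$, and $N\wh\sigma_*/\tau(n')\to1$ in probability.
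\item[b)] $\int_0^1\ell(r^{1/\gamma})\,d\gamma\le2\log(e^2/v)/\log r$.
\item[c)] With $m_4=\E|\wt f_r(x_*)-f_0(x_*)|^4$, we have $\ell(n)\le n\xi_{1,r}/\tau(n)^2-1\le2m_4^{1/2}/(N^{1/2}v)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau=\tau(n')$ and $X_i=g_i/\tau$. By definition,
\[
n'\E\frac{X_1^2}{1+|X_1|}=1,\qquad\ell(n')=n'\E\frac{|X_1|^3}{(1+|X_1|)^2},\qquad\tau^2=n'V(\tau)\ge\frac{n'v}r .
\]

a) Since $v\le e^2$, we have $T\to\infty$ and $n/n'\to1$. Both $n'\E|X_1|\one\{|X_1|>1\}$ and $n'\E|X_1|^3\one\{|X_1|\le1\}$ are at most $4\ell$. Put $X_i'=X_i\one\{|X_i|\le1\}$. Then $X_i'=X_i$ for all $i\le n$ with probability tending to one. Moreover,
\[
n\E X_1'\to0,\qquad n\E X_1'^2\to1,\qquad n\E|X_1'|^3\to0 .
\]
Lyapunov's theorem gives $\sum_iX_i\to N(0,1)$ in law, and Chebyshev's inequality gives $\sum_iX_i^2\to1$ in probability. Thus $r\bar g/(\tau/N)\to N(0,1)$ and $\sigma_0/(\tau/N)\to1$. Both remainders in Lemma \ref{ens} have mean square at most $Ce^2/(NT)$. This is negligible compared with $(\tau/N)^2\ge v/(2N)$.

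b) Differentiating $n'V(\tau)=\tau^2$ gives $d\log n'=(2-\ell)\,d\log\tau$, while $\ell\,d\log\tau=d\log V$. Hence
\[
\int_r^\infty\ell(n')\,d\log n'\le2\log(r\xi_{1,r}/v)\le2\log(e^2/v).
\]
For $n'=r^{1/\gamma}$ we have $|d\log n'/d\gamma|\ge\log r$.

c) Consider the map $H\mapsto(\E[H\mid Z_i]-\E H)_{i\le r}$, with counting measure on the index $i$. It has norm at most $1$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem, $r\E g^4\le4m_4$. With $n'=n$, Cauchy--Schwarz now gives
\[
\ell(n)\le n\E\frac{|X_1|^3}{1+|X_1|}=n\E X_1^2-1\le(n\E X_1^4)^{1/2}\le\frac{(4Nm_4)^{1/2}}{Nv}.\qedhere
\]
\end{proof}

\subsection*{From one coefficient to almost every truth}

Fix an integer $m\ge1$ and a level $j$. Put $a=a_j$ and $w=m2^{-jt}$. A \emph{cell} is the preimage under $u$ of an open dyadic cube of side $2^{-j}$. Let $\mathcal C_1,\dots,\mathcal C_D$ be the cells of $\mu$-measure at most $w$. Condition on all coefficients in (\ref{typ}) except the level-$j$ coefficients of these cells. The remaining ones form a uniform vector $\zeta\in[-1,1]^D$, and we write the truth as $f_\zeta$.

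Let $W^\circ$ be $W$ at $\zeta=0$. On $\mathcal C_k$, let $b(x)$ be $G'(x,W^\circ(u(x)))$ times the value at $u(x)$ of the bump belonging to that cell. Put $b=0$ elsewhere. By (C2), the map $\zeta\mapsto f_\zeta$ is continuously differentiable in sup norm, and
\begin{equation}\label{der}
|\partial_kf_\zeta-\Delta_k|\le Ca^{1+\eta}\one_{\mathcal C_k},\qquad\text{where }\Delta_k=ab\one_{\mathcal C_k}.
\end{equation}
The cells are disjoint. So if $\Delta$ is one of the $\Delta_k$, or a derivative of $f_\zeta$ along a Euclidean unit vector, then
\begin{equation}\label{size}
\|\Delta\|_\infty\le Ca,\qquad\|\Delta\|\le Ca\sqrt w .
\end{equation}

The set $\cX_{j,m}=\{|b|\ge1/m\}$ does not depend on $\zeta$. Almost surely,
\begin{equation}\label{most}
\lim_{m\to\infty}\limsup_{j\to\infty}\mu(\cX_{j,m}^c)=0 .
\end{equation}
Indeed, the discarded cubes have total volume at most $1/m$. The set where the level-$j$ bumps are below $m^{-1/2}$ has a volume that does not depend on $j$ and tends to zero as $m\to\infty$. By (C1), the preimages of both sets have small measure, uniformly in $j$. Finally, $G'(x,W^\circ(u(x)))$ converges uniformly to $G'(x,W(u(x)))$, which is nonzero $\mu$-almost everywhere.

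For $x\in\cX_{j,m}$, let $k(x)$ be the index of its cell. A \emph{line for $x$} is a segment on which $s=\zeta_{k(x)}$ runs over $[-1,1]$ and the other coordinates are fixed. Call the line \emph{good} if the average of $e_{f_\zeta}(x)^2$ over it is at most $2m\eps^2$. The next lemma uses exponential tilting, as in Herbst's argument, to pass from good lines to probabilities that are summable in $r$.

\begin{lemma}\label{tilt}
Let $h(\zeta,x)\ge0$, and suppose that $F(\zeta)=\int_{\cX_{j,m}}h(\zeta,x)\mu(dx)$ is $L$-Lipschitz in the Euclidean norm. Put $\lambda_0=1/(4mL\sqrt w)$.
\begin{itemize}
\item[a)] If $h\le1$, and $h(\cdot,x)$ has average at most $1/m$ on every good line for every $x$, then
\[\Pr\nolimits_\zeta(F\ge5/m)\le e^{-\lambda_0/m}.\]
\item[b)] If $h(\cdot,x)$ has average at least $1/(4m)$ on every good line for every $x$, then
\[\Pr\nolimits_\zeta\big(8mF\le\mu(\cX_{j,m})-3/m\big)\le e^{-\lambda_0/(8m^2)}.\]
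\end{itemize}
\end{lemma}

\begin{proof}
For $|\lambda|\le\lambda_0$, let $\nu$ be the law on the cube with density proportional to $e^{\lambda F}$. Under $\nu$, the conditional density $p$ of $\zeta_k$ given the other coordinates satisfies
\[
\int_{-1}^1|p'|=|\lambda|\,\E_\nu\big(|\partial_kF|\ \big|\ \zeta_{-k}\big).
\]
If this is at most $1/4$, then $1/4\le p\le3/4$, because $p$ equals $1/2$ somewhere. By Markov's inequality, the pairs $(\zeta,x)$ for which this fails at $k=k(x)$ have $\nu\otimes\mu$-measure at most
\[
4|\lambda|\,\E_\nu\sum_k\mu(\mathcal C_k)|\partial_kF|\le4|\lambda|L\Big\{\sum_k\mu(\mathcal C_k)^2\Big\}^{1/2}\le4|\lambda|L\sqrt w\le1/m .
\]
Condition (C3) holds at every $\zeta$, and hence on average under $\nu$. So the $\nu$-conditional mean of $e_{f_\zeta}(x)^2$ on the line exceeds $m\eps^2$ only for a set of pairs of measure at most $1/m$.

For all other pairs the line is good, and the $\nu$-conditional mean of $h$ is between $1/2$ and $3/2$ times its average on the line. Therefore $\E_\nu F\le4/m$ in case a), and $8m\E_\nu F\ge\mu(\cX_{j,m})-2/m$ in case b). Now $\E_\nu F$ is the derivative in $\lambda$ of $\log\E_\zeta e^{\lambda F}$. Integrate over $[0,\lambda_0]$ in case a) and over $[-\lambda_0,0]$ in case b), and apply Markov's inequality.
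\end{proof}

Below, $\chi(z)=\min\{1,(2-|z|)_+\}$. This function is $1$-Lipschitz, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. All bounds are uniform in the coefficients on which we conditioned, so they also hold unconditionally.

\subsection*{Proofs of Lemma \ref{bias} and Theorem \ref{cover}}

\begin{proof}[Proof of Lemma \ref{bias}]
By (\ref{a3}) and (\ref{size}), the total variation of $\theta_{f_\zeta}(x)$ along a good line is at most
\[
Ca(rw)^{1/2}(m\eps^2)^{1/2}=Cma\,(r\eps^22^{-jt})^{1/2}.
\]
Let $j$ be the smallest level at which this is at most $a/(2m^2)$. Since $\Lambda\ge1$, we have $r\eps^2\ge r^{\kappa/(2+\kappa)}$. Hence $j\to\infty$ and
\[
w\le C_m/(r\eps^2),\qquad a\ge c_m(r\eps^2)^{-1/\kappa}=c_m\eps\Lambda^{-1/\kappa}.
\]

For large $r$, (\ref{der}) shows that $f_\zeta(x)$ is monotone along the line, with slope at least $a/(2m)$ in absolute value. Put $\delta=1/(8m^2)$. If $|\theta_{f_\zeta}(x)-f_\zeta(x)|\le2a\delta$ at two points $s,s'$ of a good line, then
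\[
\frac{a|s-s'|}{2m}\le4a\delta+\frac a{2m^2}=\frac a{m^2},
\]
so $|s-s'|\le2/m$. Thus $h=\chi(\{\theta_{f_\zeta}(x)-f_\zeta(x)\}/(a\delta))$ has average at most $1/m$ on good lines.

By (\ref{a3}), (\ref{size}) and (C3), the corresponding $F$ is Lipschitz with $L\le C(\eps\sqrt{rw}+1)/\delta\le C_m$. The bound in Lemma \ref{tilt} a) is therefore summable in $r$. By the Borel--Cantelli lemma, almost surely, for every $m$ and all large $r$,
\[
\mu\{x\in\cX_{j,m}:|\theta_{f_0}(x)-f_0(x)|\le c_m\eps\Lambda^{-1/\kappa}\}\le5/m .
\]
Let $m\to\infty$ and use (\ref{most}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{cover}]
Draw $x_*\sim\mu$ independently of the data, and put $b_r=\eps_r\Lambda_r^{-1/\kappa}$. Lemma \ref{bias} says that $b_r/|\theta_{f_0}(x_*)-f_0(x_*)|=O_p(1)$. In both parts, $\eps_rN^{-1/2}=o(b_r)$. Lemma \ref{ens} then gives $\wh y_*^B-\theta_{f_0}(x_*)=o_p(b_r)$, and hence
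\[
b_r/|\wh y_*^B-f_0(x_*)|=O_p(1).
\]
In part i), Lemma \ref{ens} also gives $\wh\sigma_*=o_p(b_r)$. So $I_{\rm U}$ misses $f_0(x_*)$ with probability tending to one.

In part ii), $(\eps_n/b_r)^{2+\kappa}=\Lambda_n\Lambda_r^{2/\kappa}/N\to0$, so $\wt f_n(x_*)-f_0(x_*)=o_p(b_r)$. With probability tending to one, $|\wh y_*^B-f_0(x_*)|\ge2|\wt f_n(x_*)-f_0(x_*)|$. By the triangle inequality, this implies $f_0(x_*)\in I_2(x_*)$. The length bound follows from (C3) and Jensen's inequality.
\end{proof}

\subsection*{Proofs of Theorems \ref{normal} and \ref{linear}}

In both theorems $\eps=r^{-1/(2+\kappa)+o(1)}$. Now let $j$ be the largest level with $a=a_j\ge100m^2\eps$. Then
\[
a\le C_m\eps,\qquad w\le C_m\eps^\kappa,\qquad ra^2w\le C_m\Lambda .
\]
For $x\in\cX_{j,m}$, define the response of the learner to the bump at $x$,
\[
\Gamma(\zeta,x)=a^{-1}\dot\theta_{f_\zeta}(x)[\Delta_{k(x)}].
\]
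By (\ref{a2}), (\ref{size}) and (C3), for every $\zeta$,
\begin{equation}\label{lip}
\int_{\cX_{j,m}}|\nabla_\zeta\Gamma(\zeta,x)|\,\mu(dx)\le C_m\Lambda .
\end{equation}

\medskip\noindent\textbf{Step 1. The response is large on average.}
Fix a good line for $x$, and write $f_s,\theta(s),e(s),\Gamma(s)$ along it. There are $s_-\in[-1,-\frac12]$ and $s_+\in[\frac12,1]$ with $e(s_\pm)\le\sqrt{8m}\,\eps\le a/(30m)$. By (\ref{der}),
\[
|\theta(s_+)-\theta(s_-)|\ge|f_{s_+}(x)-f_{s_-}(x)|-\frac a{15m}\ge\frac{14a}{15m}-Ca^{1+\eta}.
\]
By (\ref{der}) and (\ref{a3}), $|\theta'(s)-a\Gamma(s)|\le C_me(s)a^\eta\Lambda^{1/2}$. The integral of this error over the line is $o(a)$. So for large $r$,
\begin{equation}\label{avg}
\frac12\int_{-1}^1|\Gamma(s)|\,ds\ge\frac1{4m}.
\end{equation}

\medskip\noindent\textbf{Step 2. Proof of Theorem \ref{linear}.}
Apply Lemma \ref{tilt} b) with $h=|\Gamma|$, using (\ref{avg}). By (\ref{lip}), $L\le C_m\Lambda=r^{o(1)}$, so the probability bound is summable in $r$. Together with (\ref{most}), this shows that almost surely there is an $m$ with $\int_{\cX_{j,m}}|\Gamma|\,d\mu\ge1/(16m)$ for all large $r$.

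By (\ref{a3}), $\Gamma^2\le C_m\Lambda r\xi_{1,r}/\eps^2$. Cauchy--Schwarz gives the lower bound on $\int\xi_{1,r}\,d\mu$, and the upper bound follows from $r\xi_{1,r}\le e^2$. By Lemma \ref{ens}, the ratio of the integrated remainder to $(r^2/n)\int\xi_{1,r}\,d\mu$ is $O(\Lambda/N+\Lambda/r)$, which tends to zero. \qed

\medskip\noindent\textbf{Step 3. The response is rarely very small.}
From now on $\Lambda=o(\log r)$. Return to a good line, and put $k=k(x)$ and $\varrho=16m$. For any function $\Delta'$ with $|\Delta'|\le a\one_{\mathcal C_k}$, define
\[
\Psi(z,z')=\frac1a\,\frac{\partial}{\partial z}\,\theta_{f_{s_+}+(z-s_+)\Delta_k+z'\Delta'}(x).
\]
For complex $|z|\le\varrho+1$ and $|z'|\le2$, the perturbation of $f_{s_+}$ has sup norm at most $C_ma\le c_0$ and squared $L^2$ norm at most $C_m\Lambda/r$. Also $e(s_+)\le a$. So (\ref{a1}) and Cauchy's estimates give
\[
|\Psi|,\ |\partial\Psi/\partial z'|\ \le\ M:=e^{C_m\Lambda}\qquad\text{for }|z|\le\varrho,\ |z'|\le1 .
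\]

The function $\Psi_0(z)=\Psi(z,0)$ does not depend on $\Delta'$. By (\ref{der}), each $f_s$ equals $f_{s_+}+(s-s_+)\Delta_k+z'\Delta'$ for some such $\Delta'$, with $z'=Ca^\eta$. Then $\Gamma(s)=\Psi(s,z')$, and so $|\Gamma(s)-\Psi_0(s)|\le CMa^\eta$ on $[-1,1]$.

Let $d=\lceil\log_2(32mM)\rceil\le C_m\Lambda$ and $\delta=M\varrho^{-d}\ge e^{-C_m\Lambda}$. The Taylor polynomial $P$ of $\Psi_0$ at zero, of degree $d$, is real and satisfies $|\Psi_0-P|\le M\sum_{l>d}\varrho^{-l}\le\delta$ on $[-1,1]$. Since $\Lambda=o(\log r)$, we have $Ca^\eta\le\varrho^{-d}$ for large $r$. Hence $|\Gamma-P|\le2\delta$ on $[-1,1]$.

The Remez inequality \cite[Section 5.1]{BE} states that, for every measurable $E\subset[-1,1]$ of length $|E|>0$,
\[
\sup_{[-1,1]}|P|\le(8/|E|)^d\sup_E|P| .
\]
Suppose that $E=\{s:|\Gamma(s)|\le2\delta\}$ has length greater than $2/m$. Then
\[
\sup_{[-1,1]}|\Gamma|\le(4m)^d\,4\delta+2\delta\le6M4^{-d}<\frac1{4m},
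\]
which contradicts (\ref{avg}). So $h=\chi(\Gamma/\delta)$ has average at most $1/m$ on good lines.

\medskip\noindent\textbf{Step 4. A lower bound on the truncated variance.}
By (\ref{lip}), Lemma \ref{tilt} a) applies to this $h$ with $L\le C_m\Lambda/\delta=r^{o(1)}$. Its bound is again summable in $r$. So almost surely, for every $m$ and all large $r$, we have $|\Gamma|>\delta$ and $e^2\le m\eps^2$ on all of $\cX_{j,m}$ except a set of measure at most $6/m$. At such points (\ref{a4}) gives
\[
a\delta\le C_m(v\Lambda)^{1/2}+C_m\eps(a^2\Lambda)^{1/4}.
\]
The last term is $o(a\delta)$, so $v\ge\eps^2e^{-C_m\Lambda}$. By (\ref{most}), for almost every $f_0$ and for $x_*\sim\mu$,
\begin{equation}\label{key}
\log_+\{\eps^2/v(x_*)\}=O_p(\Lambda),\qquad e(x_*)=O_p(\eps).
\end{equation}

\medskip\noindent\textbf{Step 5. Proof of Theorem \ref{normal}.}
By (\ref{key}),
\begin{equation}\label{key2}
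\log(e^2/v)=o_p(\log r).
\end{equation}
In part i), for each $\gamma\in(0,1)$, $T$ is at least a positive power of $r$. So $e^2/(Tv)\to0$ in measure on the space of pairs $(\gamma,x_*)$. By Lemma \ref{lind} b) and (\ref{key2}), $\ell(r^{1/\gamma})\to0$ in measure as well. Lemma \ref{lind} a) holds along arbitrary sequences, so $d_{n,r}$ is uniformly small whenever these two quantities are small. Since $d_{n,r}\le1$, (\ref{clt}) follows. This argument used only (\ref{key2}).

In part ii), (\ref{key}) gives $\eps^2/v\le T^{o_p(1)}$, and $m_4^{1/2}=O_p(\eps^2)$ by assumption. Thus $e^2/(Tv)\to0$ in probability. Lemma \ref{lind} c) gives $\ell(n)\to0$ and $n\xi_{1,r}/\tau(n)^2\to1$ in probability. Both claims now follow from Lemma \ref{lind} a). \qed

\subsection*{Proof of Theorem \ref{offset}}

Let $q$ be the product density of $\zeta$, and mark the quantities of the offset learner by $\circ$. Then
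\[
\theta_f^\circ=\int(\theta_{f+o_\zeta}-o_\zeta)\,q\,d\zeta,\qquad(e^\circ)^2=\int e_{f_0+o_\zeta}^2\,q\,d\zeta,\qquad\int(e^\circ)^2d\mu\le\eps^2 .
\]
Let $\Delta_k(x)=a\psi(Dx^{(1)}-k)$, where $k$ indexes the interval that contains $x_*^{(1)}$. Let $H(\zeta)=(\theta_{f_0+o_\zeta}-f_0-o_\zeta)(x_*)$. The density $q$ vanishes at $\zeta_k=\pm1$, so integration by parts, as in the van Trees inequality, gives
\[
\dot\theta^\circ_{f_0}(x_*)[\Delta_k]=\int\partial_k\theta_{f_0+o_\zeta}(x_*)\,q\,d\zeta=\Delta_k(x_*)-\int H\,\partial_kq\,d\zeta .
\]
The density $\cos^2(\pi s/2)$ has Fisher information $\pi^2$. The last integral is therefore at most $\pi e^\circ(x_*)$ in absolute value.

Consider the test points at which $\Delta_k(x_*)\ge a/m$, $e^\circ(x_*)\le m\eps$, and the $k$th interval has mass at most $m/D$. As in (\ref{most}), the measure of the complement tends to zero as $m\to\infty$, uniformly in $r$. At these points $r\|\Delta_k\|^2\le S:=mra^2/D=r^{o(1)}$. Since $a=\eps\log r$, inequality (\ref{a4}) gives, for large $r$,
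\[
\frac a{2m}\le|\dot\theta^\circ_{f_0}(x_*)[\Delta_k]|\le C(v^\circ S)^{1/2}+Cm\eps(a^2S)^{1/4}.
\]
The last term is $o(a)$, so $v^\circ\ge c_m\eps^2/S$. Thus (\ref{key2}) holds for the offset learner, and Step 5 yields (\ref{clt}). \qed

\end{document}
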